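\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,url}
\newcommand{\X}{\textsf{X}}
\newcommand{\Ol}{\textsf{O}}
\newcommand{\Q}[1]{\textsf{P#1}}
\newcommand{\T}[1]{\textsf{T#1}}
\newcommand{\G}[1]{\textsf{G#1}}

\begin{document}
\title{Seven Fields, and No More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Exact Field Counts and Bad First Moves in\\
Ultimate Tic-Tac-Toe with Playable Won Fields}
\institute{}
\maketitle

\begin{abstract}
In Ultimate Tic-Tac-Toe, every move names the small board, or ``field'', where the opponent has to reply. When won fields remain playable, the first player is known to win, by a strategy that gives him seven of the nine fields if play continues.

Under these rules we prove that 24 of his 81 first moves forfeit the win: the second player, who was known to survive 46 moves after them, never has to lose. For the game continued until the board is full, we show that seven fields is optimal. The first player can guarantee exactly seven fields after the central first move, exactly five after eight other first moves, and at most three after the remaining 72. On $n\times n$ grids with $n\ge4$, his best guarantee in the continued game is exactly $(n-1)^2+1$ fields. No computer search is used.
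\end{abstract}

\section{Introduction}

Fix $n\ge3$ and an $n\times n$ grid of $N=n^2$ \emph{cells}. Its \emph{lines} are the rows, the columns and the two main diagonals. Two cells are \emph{aligned} if some line contains both, and a set of cells is \emph{blocking} if it meets every line. The usual game has $n=3$, and we then number the cells $0,\dots,8$ in reading order, so that $4$ is the centre.

The board of Ultimate Tic-Tac-Toe (U3T) has one \emph{field} for each cell $p$, and this field has one \emph{spot} $(p,q)$ for each cell $q$. The spots $(p,p)$ are called \emph{doubles}. A player who has marked $(p,q)$ \emph{holds $q$ in field $p$}. Xavier (\X) and Olivia (\Ol) take turns marking free spots, under the rules of Bertholon, G\'eraud-Stewart, Kugelmann, Lenoir and Naccache~\cite{BGKLN}:
\begin{itemize}
\item Xavier starts, wherever he likes.
\item A move $(p,q)$ must be answered in field $q$. If that field is full, it may be answered anywhere.
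\item The first player to hold a line in a field \emph{wins} that field for good. A won field remains playable until it is full.
\end{itemize}
The \emph{ordinary game} is won by the first player whose won fields contain a line, and is drawn if the board fills up without this happening. In the \emph{continued game}, play goes on until the board is full and we count the won fields. We write $v(i,j)$ for the largest number of fields that Xavier can guarantee in the continued game after opening with $(i,j)$.

For $n=3$, it is shown in~\cite{BGKLN} that Xavier wins the ordinary game by opening with $(4,4)$. Carried to its end, that strategy gives him seven fields~\cite[Fig.~5]{BGKLN}. The same paper shows that Olivia lasts at least 46 moves when the first move is not a double~\cite[Lemma~6]{BGKLN}. We ask how far these two statements can be improved. For a third of the non-doubles, the delay of 46 moves can be made permanent.

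\begin{theorem}\label{thm:forfeit}
Let $n=3$. If Xavier opens with one of the $24$ moves $(i,j)$ in which $i$ and $j$ are distinct and not aligned, then Olivia can force a win or a draw in the ordinary game.
\end{theorem}

The count of seven fields, on the other hand, cannot be improved.

\begin{theorem}\label{thm:three}
In the continued game with $n=3$,
\[
v(4,4)=7,\qquad v(i,i)=5\quad(i\ne4),\qquad v(i,j)\le3\quad(i\ne j).
\]
Olivia can always win at least two fields. Every strategy that guarantees Xavier seven fields makes the same first nine moves as the strategy of~\cite{BGKLN}.
\end{theorem}

\begin{theorem}\label{thm:large}
In the continued game with $n\ge4$,
\[
v(i,i)=(n-1)^2+1\quad\text{for every }i,\qquad v(i,j)\le2n-1\quad(i\ne j).
\]
\end{theorem}

Thus every double on every grid is worth exactly $(n-1)^2+1$ fields, with one exception: the central double of the usual board.

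\section{A forcing strategy for either player}\label{sec:strategy}

Xavier's known strategy keeps sending Olivia back to the same field. This idea was in circulation by 2013, for instance in a strategy of Lohner reported by Breitner~\cite{Breitner}, and it was analysed formally in~\cite{BGKLN}. Lemmas~6 and~7 of~\cite{BGKLN} let Olivia borrow the idea after a bad first or second move. She uses it on two fields and then leaves Xavier a free move. We build on both uses. Our contribution is that Olivia can take over after any departure from the forcing pattern, and can then keep forcing to the end of the game.

Diamond~\cite{Diamond} proposed random openings that avoid the known strategy, without proving that they exclude other forced wins. George and Janoski~\cite{GJ} studied symmetries of an impartial version on $n\times n$ grids. The variant in which a won field accepts no more marks (see e.g.~\cite{Rashid}) is a different game, and our results do not cover it.

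\subsection{Balanced positions}

A field is \emph{open} while its double is free, and \emph{spent} afterwards. We list the fields as $f_1,\dots,f_N$ in the order in which they are spent. An \emph{exit} is a free spot $(z,g)$ such that field $g$ is full, so that playing it lets the opponent move anywhere.

A position is \emph{balanced} if it has at most one exit and if, counting that exit as taken, the following hold for all $p$ and $q$:
\begin{itemize}
\item \Q1: $(p,q)$ is free if and only if $(q,p)$ is free.
\item \Q2: if $p$ and $q$ are both open, then $(p,q)$ is free.
\item \Q3: if $p$ and $q$ are both spent, then $(p,q)$ is taken.
\end{itemize}
Let $A$ be either player and $B$ the other. In a balanced position we say that
\begin{itemize}
\item $A$ \emph{has the choice} if $A$ is to move, may play anywhere, and there is no exit;
\item $A$ \emph{has the lead at $z$} if $A$ is to move, may play in the open field $z$, and there is no exit outside $z$;
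\item $B$ \emph{is caught in $z$} if $B$ is to move, must play in the spent field $z$, and there is no exit outside $z$.
\end{itemize}
A player who has the choice has the lead at every open field, and \emph{picks} one of them.

\subsection{Steps}

To \emph{echo} is to answer $(p,y)$ with $(y,p)$. Suppose that $A$ is to play in an open field $y$, that $p$ is spent, and that $(y,p)$ and $(p,y)$ are free. Then $A$ \emph{collects} $(y,p)$ by playing it and then echoing until $B$ plays $(p,y)$, which brings $A$ back to $y$.

The \emph{forcing strategy} is a sequence of steps. A \emph{step at $z$} starts when $A$ has the lead at $z$, and has two parts.
\begin{enumerate}
\item $A$ collects every free spot $(z,p)$ with $p$ spent, other than the exit, and then plays $(z,z)$. If no field is open any more, the strategy stops. Otherwise $B$ is caught in $z$.
\item While $B$ is caught in $z$:
\begin{enumerate}
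\item If $B$ plays the exit, the step ends and $A$ has the choice.
\item If $B$ plays another spot $(z,y)$, then $A$ collects every free spot $(y,p)$ with $p\ne z$ spent. If $z$ is not full, $A$ then plays $(y,z)$, and $B$ is caught again. If $z$ is full, the step ends and $A$ has the lead at $y$, with exit $(y,z)$. In this last case we say that $B$ \emph{picks} $y$.
\end{enumerate}
\end{enumerate}

\section{Strategy analysis}

\begin{lemma}\label{lem:force}
Suppose that $A$ has the choice or the lead, or that $B$ is caught. Then $A$ can follow the forcing strategy until every field is spent, and meanwhile $B$ never plays in an open field. A step with an exit is followed by a step without one, at a field picked by $A$. A step without an exit is followed by a step with one, at a field picked by $B$.
\end{lemma}

\begin{proof}
Consider first the collection of a spot $(y,p)$, in either part of a step. This spot is not an exit, so $(p,y)$ is free by \Q1. Field $p$ contains no exit. By \Q1 and \Q3, each of its other free spots is some $(p,y')$ with $y'$ open and $(y',p)$ free. Each echo is therefore legal. It sends $B$ back to $p$, which is not full while $(p,y)$ is free, so $B$ eventually plays $(p,y)$. The collection fills only pairs $(p,y'),(y',p)$ with $p$ spent and $y'$ open, which does not affect \Q1--\Q3.

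After the collections of part~1, the exit is the only spot between $z$ and a spent field that can still be free. Playing $(z,z)$ thus preserves \Q3. If another field is open, then $z$ is not full by \Q2, and $B$ is caught.

In part~2, \Q1 and \Q3 show that $B$ plays either the exit or a spot $(z,y)$ with $y$ open and $(y,z)$ free. In the latter case $(y,z)$ is then played by $A$, or else becomes the only exit. So each listed outcome is balanced.

Field $z$ cannot be full while its exit is free. Hence a step with an exit ends in case~(a), and a step without one ends in case~(b). All the moves of $B$ are made in spent fields. \qed
\end{proof}

At any field of their own picking, the forcing player may give up the strategy and take the profit. We call this \emph{cashing in}.

\begin{lemma}\label{lem:cash}
Suppose that $A$ picks $f_t$. Then $A$ can ensure the following in all the fields $f_t,\dots,f_N$ at once: before $B$ next plays in the field, $A$ holds there every cell of $\{f_1,\dots,f_t\}$ that $B$ did not already hold there.
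\end{lemma}

\begin{proof}
The step at $f_t$ has no exit, so its first part gives the claim for field $f_t$. By \Q2, the step lasts until $B$ has played $(f_t,y)$ for every open $y$. Each time, $A$ collects the free spots $(y,f_s)$ with $s<t$ and then plays $(y,f_t)$. For the last $y$, this final move replaces the start of a new step. Throughout, $B$ plays only in spent fields. \qed
\end{proof}

At the start of the game Xavier has the choice. We say that he \emph{conforms} as long as he follows the forcing strategy, with whatever picks he likes. His first other move is his \emph{departure}.

While he conforms, \emph{Olivia will always play an exit last in its field}. Each step then fills its field, so Xavier never has anything to collect. In step $s$ he simply plays $(f_s,f_s)$ and echoes. For odd $s$, he picks $f_s$ and there is no exit. For even $s$, Olivia picks $f_s$ by keeping $(f_{s-1},f_s)$ for last, and the exit is $(f_s,f_{s-1})$.

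The next lemma is the basis of all our upper bounds.

\begin{lemma}\label{lem:takeover}
Suppose that exactly $r\le2n-2$ fields are spent just before Xavier's departure. Then Olivia can take over the forcing strategy in such a way that:
\begin{itemize}
\item \T1: After the departure, Xavier does not play in an open field as long as she keeps to the strategy.
\item \T2: In the open fields he holds only cells of $\{f_1,\dots,f_r\}$, apart from at most one \emph{stray} mark, made by the departure itself. We call its field $k$.
\item \T3: She picks $f_t$ for every even $t\ge r+3$. If $r$ is even and there is a stray mark, then $k=f_{r+2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that Xavier departs at the start of step $r+1$. All spent fields are full, so the free spots are those between open fields, together with the exit if $r$ is odd. There are two possible departures.
\begin{itemize}
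\item \emph{He plays the exit.} Then $r$ is odd, Olivia has the choice, and she picks $f_{r+1}$. There is no stray mark.

\item \emph{He plays $(k,l)$, with $k\ne l$ both open.} Olivia plays $(l,l)$ and echoes until he plays $(l,k)$. Both spots between $k$ and $l$ are now taken, so she has the lead at $k$. Thus $f_{r+1}=l$ and $f_{r+2}=k$. The step at $k$ has an exit exactly when $r$ is odd. She therefore picks $f_{r+3}$ if $r$ is odd, and $f_{r+4}$ if $r$ is even.
\end{itemize}

Suppose now that he departs during step $r$, at the field $z=f_r$. Olivia has just played some $(z,k)$ with $k$ open, and $z$ is not full. All other spent fields are full, and $z$ has an exit exactly when $r$ is even. Again there are two possible departures.
\begin{itemize}
\item \emph{He plays $(k,k)$.} Then $f_{r+1}=k$ and there is no stray mark. Olivia plays $(k,z)$. The position is balanced and Xavier is caught in $z$, so she finishes the step at $z$ in his place. She then picks $f_{r+2}$ if $r$ is even, and $f_{r+3}$ if $r$ is odd.

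\item \emph{He plays $(k,l)$, with $l\ne k$ open.} Olivia first makes sure that both spots between $l$ and $z$ are taken. If they are still free, she plays $(l,z)$ and echoes until he plays $(z,l)$. Should he play the exit in the meantime, she uses her free move for $(k,z)$ and resumes echoing. This is possible because $(k,z)$ is still free, and $z$ is not full while $(z,l)$ is free.

In either case she is now to play in $l$. She plays $(l,l)$, so that $f_{r+1}=l$, and echoes until he plays $(l,k)$. The spots between $z$ and $l$, and those between $k$ and $l$, are now all taken.

If $(k,z)$ is taken too, then $r$ is even and she has the lead at $k$ without an exit. So $f_{r+2}=k$, and she picks $f_{r+4}$.

If $(k,z)$ is free, the free spots are those of a position in which Xavier, caught in $z$, has just played $(z,k)$. She continues the step at $z$ from there. For odd $r$ this step has no exit, and she picks $f_{r+3}$. For even $r$ it has an exit, and she picks $f_{r+2}$, which she takes to be $k$.
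\end{itemize}

In every case Lemma~\ref{lem:force} gives her every second pick from then on, which proves \T3. During the exchanges above Xavier plays only in spent fields, so Lemma~\ref{lem:force} also gives \T1. Each of his conforming moves has the form $(y,f_s)$ with $s\le r$, and so does an exit. This gives \T2. \qed
\end{proof}

\section{Results on optimal play}

We say that a player \emph{picks from} a set of cells if they pick an open field of that set whenever there is one, and an arbitrary open field otherwise.

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
For all $n\ge3$ and all $i$, we have $v(i,i)\ge(n-1)^2+1$. For $n=3$ we have $v(4,4)\ge7$.
\end{lemma}

\begin{proof}
Xavier follows the forcing strategy with $f_1=i$, and picks $f_3,f_5,\dots,f_{2n-1}$ from a line $L$ through $i$. Then $L\subseteq\{f_1,\dots,f_{2n-1}\}$, and Olivia has never played in an open field. By cashing in at $f_{2n-1}$ he wins $N-(2n-2)=(n-1)^2+1$ fields.

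If $n=3$ and $f_1=4$, then $f_2$ is aligned with $f_1$. He picks the third cell of their line as $f_3$, cashes in, and wins seven fields, as in~\cite{BGKLN}. \qed
\end{proof}

\subsection{Upper bound for $n\ge4$}

Olivia has to keep lines out of the set of spent fields. She also has to keep a blocking set in reserve, in case Xavier departs. One classical object serves both purposes. Hilton~\cite{Hilton} and Gergely~\cite{Gergely} proved that \emph{for every $n\ge4$, the $n\times n$ grid can be filled with $n$ symbols so that each symbol occurs exactly once in each row, in each column and on each of the two main diagonals}.

Fix such a diagonal Latin square. The $n$ cells that carry a given symbol form a blocking set. In particular, a set of cells that misses some symbol contains no line.

\begin{proof}[of Theorem~\ref{thm:large}]
Suppose that Xavier opens with a double. While he conforms, Olivia picks from the set of cells whose symbol already occurs among the spent fields.

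We claim that $f_1,\dots,f_{2t}$ carry at most $t$ symbols. By induction, $f_1,\dots,f_{2t-1}$ carry at most $t$. Olivia's pick adds a symbol only if all cells with the previous symbols are spent. In that case there were only $(2t-1)/n<t$ symbols, so the claim holds. Consequently, for $r\le2n-2$, the set $\{f_1,\dots,f_r\}$ misses a symbol and contains no line.

If Xavier conforms to the end of step $2n-2$, the fields $f_1,\dots,f_{2n-2}$ are full. In them he holds only cells of $\{f_1,\dots,f_{2n-2}\}$, so he has won none of them. He therefore wins at most $(n-1)^2+1$ fields.

Otherwise he departs with $1\le r\le2n-2$. For the same reason he wins none of the full fields $f_1,\dots,f_{r-1}$. Let $S$ be the set of cells carrying a symbol that $\{f_1,\dots,f_r\}$ misses. Olivia applies Lemma~\ref{lem:takeover} and makes the first $n$ picks granted by \T3 from $S$. The last of them is $f_t$, where
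\[
t=r+2n+1\quad(r\text{ odd}),\qquad t=r+2n+2\quad(r\text{ even}).
\]
If $t\le N$, she cashes in at $f_t$. By \T2 she then holds the blocking set $S$ in each of $f_t,\dots,f_N$, except possibly in $k$. So, whether or not $t\le N$, Xavier can win only $k$ and fields $f_s$ with $r\le s<t$.

For odd $r$ these are at most $2n+2$ fields. For even $r$ the same bound holds, because $k=f_{r+2}$ is already counted. Finally, $2n+2\le(n-1)^2+1$ for $n\ge4$. Together with Lemma~\ref{lem:lower}, this determines $v(i,i)$.

A first move that is not a double is a departure with $r=0$ and $k=f_2$. Olivia picks $f_4,f_6,\dots,f_{2n}$ from the cells that carry the symbol of $f_1$, and cashes in at $f_{2n}$. This blocks $f_{2n},\dots,f_N$, so Xavier wins at most $2n-1$ fields. \qed
\end{proof}

\subsection{Upper bound for $n=3$}

There is no diagonal Latin square of order $3$. We use two facts about the $3\times3$ grid instead.
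\begin{itemize}
\item \G1: \emph{A set of at most three cells that is not a line is disjoint from some line.} Indeed, a blocking set of at most three cells has one cell in each row and each column. Apart from the diagonals, such sets are $\{0,5,7\}$ and its rotations, and each of these misses a diagonal.
\item \G2: \emph{Any three cells can be extended by a fourth to a set that contains a line or is blocking.} If two of them are aligned, complete their line. Otherwise they meet every row and every column, and we add the centre.
\end{itemize}

\begin{lemma}\label{lem:nondouble}
If Xavier opens with $(i,j)$, where $i\ne j$, then Olivia can ensure that he wins no field other than $i$, $j$ and $f_3$.
\end{lemma}

\begin{proof}
She applies Lemma~\ref{lem:takeover} with $r=0$, so that $f_1=j$ and $f_2=k=i$. She picks $f_4$ according to \G2 and cashes in. In each of $f_4,\dots,f_9$ she holds $\{f_1,\dots,f_4\}$ before Xavier has any mark there. Each of these fields is thus won by her or blocked. \qed
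\end{proof}

\begin{lemma}\label{lem:two}
Olivia can always win at least two fields. She can win at least three after any departure with $r\le2$.
\end{lemma}

\begin{proof}
If Xavier conforms to the end of step 2, she wins $f_1$ and $f_2$, since he has a single mark in each.

If he departs with $r\le1$, let $L$ be a line through $f_2$ that avoids $f_1$. She picks $f_4$ and $f_6$ from $L$ and cashes in at $f_6$. She wins each of $f_6,\dots,f_9$, except possibly $k$.

If he departs with $r=2$, she has already won $f_1$, and any stray mark lies in $f_4$. At most one cell forms a line with $f_1$ and $f_2$. She picks $f_8$ so that $f_9$ is not this cell, and cashes in. In both $f_8$ and $f_9$ she holds all the cells outside $\{f_1,f_2,f_9\}$, so she wins both fields by \G1. \qed
\end{proof}

\begin{lemma}\label{lem:five}
If $i\ne4$, then $v(i,i)\le5$.
\end{lemma}

\begin{proof}
We show that Olivia can \emph{deny} Xavier four fields, that is, prevent him from winning them. A symmetry of the square, applied to fields and spots together, preserves the rules. We may therefore assume that $f_1\in\{0,5\}$.

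While Xavier conforms, Olivia plays as follows. She picks $f_2$ so that $\{f_1,f_2\}=\{0,5\}$, a pair that is not aligned. She begins each of steps 1 and 2 with the cells $6,7,8$. Once Xavier has picked $f_3$, call a cell \emph{hot} if it forms a line with two cells of $\{0,5,f_3\}$. She continues according to this table.
\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccccc}
\toprule
Xavier's pick $f_3$ & 1 & 2 & 3 & 4 & 6 & 7 & 8\\
\midrule
Hot cells & 2 & 1,8 & 4,6 & 3,8 & 3 & none & 2,4\\
First cells in steps 3, 4 & 7,6,8 & 7,6,8 & 7,6,8 & 7,6,8 & 7,1,4 & 2,4,6 & 7,1,4\\
Olivia's pick $f_4$ & 2 & 1 & 4 & 3 & 3 & 1 & 2\\
\bottomrule
\end{tabular}
\end{center}
In each step $s\le4$, her first three moves win $f_s$. We may thus assume that Xavier departs before she has won $f_4$. Then $1\le r\le4$, and she has won $f_1,\dots,f_{r-1}$.

Call the departure \emph{early} if she has not yet won $f_r$, and \emph{late} otherwise. After an early departure, Xavier has echoed at most once in step $r$. The only open field in which he can hold $f_r$ is then $c$, the first cell she played in that step. She applies Lemma~\ref{lem:takeover}, and we go through the cases.

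\begin{itemize}
\item \emph{$r=1$, early.} Xavier has marks in at most two open fields, $c$ and $k$. She picks $f_4$ according to \G2 and cashes in. This denies at least four of the six fields $f_4,\dots,f_9$.

\item \emph{$r=1$, late.} She has won $f_1$, and she wins three of $f_6,\dots,f_9$ as in the proof of Lemma~\ref{lem:two}.

\item \emph{$r=2$, early.} Any stray mark lies in $f_4$. Among the four cells $f_2,\dots,f_5$, two share a row and two share a column. If this row and this column both contained $f_1$, the two pairs would be disjoint and all four cells would be aligned with $f_1$. But $f_2$ is not. So some line $L$ avoiding $f_1$ contains two of these cells. She picks $f_6$ from $L$ and cashes in. Besides $f_1$, she wins each of $f_6,\dots,f_9$, except possibly $c$.
\end{itemize}

In the remaining cases she cashes in at $f_8$. In the fields $f_8$ and $f_9$, Xavier can then add only the cell $f_9$ to those he held just after his departure.

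\begin{itemize}
\item \emph{$r=2$, late.} She has won two fields, and any stray mark lies in $f_4$. In $f_8$ and $f_9$, Xavier is confined to $\{0,5,f_9\}$, which is not a line. Both fields are denied.

\item \emph{$r=3$, early.} She has won two fields. If there is a stray mark and $k$ is still open, she picks $f_6=k$. She then picks $f_8\ne c$. In $f_8$, Xavier is confined to $\{0,5,f_9\}$. The same is true in $f_9$ unless $f_9=c$, in which case he is confined to $\{0,5,f_3,c\}$. By the table, $c$ is not hot. Both fields are denied.

\item \emph{$r=3$, late.} She has won three fields. She picks $f_6$ and $f_8$ from the hot cells. There are at most two of these, so $\{0,5,f_3,f_9\}$ contains no line. At least one of $f_8,f_9$ has no stray mark. Xavier is confined to this set there, so that field is denied.

\item \emph{$r=4$, early.} She has won three fields, and any stray mark lies in $f_6$. By the table, at most one hot cell differs from $f_4$. She picks $f_8$ from the hot cells, so again $\{0,5,f_3,f_9\}$ contains no line. At least one of $f_8,f_9$ differs from $c$, and that field is denied. \qed
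\end{itemize}
\end{proof}

\begin{proof}[of Theorem~\ref{thm:three}]
The values and Olivia's two fields follow from Lemmas~\ref{lem:lower}--\ref{lem:five}. In particular, a strategy that guarantees seven fields opens with $(4,4)$. By Lemma~\ref{lem:two}, it cannot depart with $r=1$, whatever Olivia does in the central field. It must therefore echo seven times and then play the double of the field to which it is sent. These are the first nine moves of the strategy of~\cite{BGKLN}. \qed
\end{proof}

\subsection{First moves that forfeit the win}

\begin{proof}[of Theorem~\ref{thm:forfeit}]
There are $72$ ordered pairs of distinct cells. The eight lines account for $8\cdot6=48$ of them, which leaves $24$. Let the first move $(i,j)$ be one of these, and let Olivia play as in Lemma~\ref{lem:nondouble}. Even in the continued game, Xavier's won fields stay within $\{i,j,f_3\}$. This set is not a line, because $i$ and $j$ are not aligned. So he never wins the ordinary game. \qed
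\end{proof}

\begin{remark}
Against this strategy Xavier has to take care not to lose. Only one cell is aligned with neither $i$ nor $j$. If he picks any other cell as $f_3$, then Olivia's pick $f_4$ completes a line, and she wins all six fields outside $\{i,j,f_3\}$. These contain a line by \G1, so she wins the ordinary game. Figure~\ref{fig:block} shows the outcome when he picks the right cell.
\end{remark}

\begin{figure}[ht]
\centering
\setlength{\tabcolsep}{4pt}
\newcommand{\E}{$\cdot$}
\begin{tabular}{|ccc|ccc|ccc|}
\hline
\E&\Ol&\E & \X&\Ol&\X & \E&\Ol&\E\\
\Ol&\Ol&\E & \X&\X&\X & \Ol&\Ol&\E\\
\E&\E&\Ol & \X&\X&\X & \E&\E&\Ol\\
\hline
\X&\X&\X & \X&\Ol&\X & \E&\Ol&\E\\
\Ol&\X&\X & \Ol&\Ol&\X & \Ol&\Ol&\E\\
\X&\X&\X & \X&\X&\Ol & \E&\E&\Ol\\
\hline
\E&\Ol&\E & \E&\Ol&\E & \X&\X&\X\\
\Ol&\Ol&\E & \Ol&\Ol&\E & \Ol&\X&\X\\
\E&\E&\Ol & \E&\E&\Ol & \X&\X&\Ol\\
\hline
\end{tabular}
\caption{The board after 56 moves, when Xavier opens with $(1,3)$ and picks $f_3=8$, and Olivia cashes in at $f_4=4$. He has won fields $1$, $3$ and $8$. She holds the blocking set $\{1,3,4,8\}$ in every other field.}\label{fig:block}
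\end{figure}

\section{Conclusion}

With won fields playable, we determined for every $n\ge3$ how many fields the first player can guarantee in the continued game: seven for $n=3$, and $(n-1)^2+1$ for $n\ge4$. On the usual board the known strategy is therefore optimal for this count, and its first nine moves are forced.

In the ordinary $3\times3$ game, Xavier's forced win can be lost on the first move. Prescribing a single opening move such as $(1,3)$ provably removes it. We do not know whether the 24 moves of Theorem~\ref{thm:forfeit} are draws or wins for Olivia. We also leave open the outcome of the ordinary game after the eight non-central doubles and the 48 aligned non-doubles.

\end{document}
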